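# Estimating the density of a possibly missing response: the critical exponent is four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with a $k$-variate response that may be missing at random, and with errors independent of the covariates. The response density is then a convolution of two densities. Suppose these are bounded, have finite first moments, and have Sobolev smoothness $\alpha>0$ and $\beta\ge0$, and put $s=\alpha+\beta$. For a known regression function, the minimax rate in $L_p$, $2\le p<\infty$, is shown to be $n^{-\kappa}$ with $\kappa=\min\{1/2,(2s+2k/p)/(2s+k)\}$. The rate is exact if $s>k(1/2-2/p)$ and holds up to logarithms otherwise. Thus, in any dimension, every positive smoothness yields the parametric rate if and only if $p\le4$. Convolution estimators with a nonrandom kernel need $s\ge k/2$ already for $p=2$. For $\beta=0$ the rate persists, up to logarithms, when the regression parameter is unknown, under boundedness, Lipschitz and Cramér conditions on the regression model. For smooth models with finite error variance and Fisher information, an efficient parameter estimator leads to a density estimator that is efficient in $L_p$, $2\le p\le4$, in every dimension.

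*Keywords:* convolution, minimax rate, missing at random, semiparametric regression, median of means.
*MSC:* 62G07, 62J02, 62C20

## 1. Introduction

Let $Y=r_\vartheta(X)+\varepsilon$ take values in $\mathbb R^k$, where $\vartheta$ is finite-dimensional and the error $\varepsilon$ is centered and independent of $X$. We observe $n$ independent copies of $(X,\delta Y,\delta)$. The response is *missing at random*: the indicator $\delta$ is conditionally independent of $Y$ given $X$. Consequently $\varepsilon$ is independent of $(X,\delta)$. If $\varepsilon$ has density $f$ and $U=r_\vartheta(X)$ has density $g$, then $Y$ has density $q=f*g$.

Müller (2012) showed for $k=1$ that $q$ can be estimated efficiently, at the rate $n^{-1/2}$ in the sup-norm, if $f$ has a Lipschitz derivative and $g$ has bounded variation. The phenomenon goes back to Frees (1994). Functional limit theorems for convolution estimators are in Schick and Wefelmeyer (2004, 2007), Giné and Mason (2007) and Nickl (2009). Chesneau, Comte and Navarro (2013) study the $L_2$ risk of Fourier cut-off estimators, and Schick and Wefelmeyer (2013) treat nonparametric regression.

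The basic estimator in this literature convolves two empirical distributions with a kernel. For bandwidth $b$ and total smoothness $s$ of $f$ and $g$, its bias has order $b^s$ and its variance contains a term of order $n^{-2}b^{-k}$. The parametric rate therefore requires $s\ge k/2$. We ask how much smoothness the problem itself requires.

The answer depends on the loss. For bounded densities with finite first moments and a known regression function, the optimal exponent in $L_p$, $2\le p<\infty$, is

$$\kappa=\min\Big\{\frac12,\ \frac{2s+2k/p}{2s+k}\Big\}.\tag{1.1}$$

For $p\le4$ any positive smoothness suffices, whatever the dimension. For $p>4$ the threshold is $s=k(1/2-2/p)$. To our knowledge, this transition and the rates (1.1) for $p>2$ are new.

For $p=2$ one can simply discard all small Fourier coefficients. For $p>2$ this is not enough, since many coefficients that are individually undetectable can add up to a narrow peak. We recover the discarded part from its integrals over sets $B$. A median of means estimates such an integral with sub-Gaussian error of order about $|B|^{1/2}/n$, as if all $n^2$ sums $U_i+\varepsilon_j$ were independent. A convolution has an integrable Fourier transform, so about $\exp(\eta^{-2})$ sets describe all level sets at height $\eta$. An error of height $\eta$ on $B$ is thus detected unless $\eta|B|$ is below $|B|^{1/2}/(n\eta)$, that is, unless $\eta^4|B|$ is below $n^{-2}$. This is the source of the exponent four.

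An unknown $\vartheta$ causes a second difficulty. For small $s$, frequencies far above $n^{1/2}$ matter, and an error of order $n^{-1/2}$ in $\vartheta$ scrambles them. We select the parameter by testing convolution identities which hold at the true value.

Several tools are borrowed. Thresholds for empirical characteristic functions are used by Duval and Kappus (2019). Approximation by sampling frequencies is Maurey's method; see Barron (1993) and, for convolutions, Croot, Łaba and Sisask (2013). Fitting on a finite family of sets follows Yatracos (1985), and the median devices go back to Nemirovsky and Yudin (1983). The main lower bound adapts the random-sign construction for quadratic and bilinear functionals (Birgé and Massart, 1995; Robins et al., 2009).

Section 2 treats a known regression function and Section 3 an unknown parameter. Section 4 covers efficiency and lower bounds and ends with the main result, Theorem 4. Section 5 is a discussion. The lemmas are proved in Section 6.

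## 2. The estimator for a known regression function

Write $\varphi_h(t)=\int e^{it\cdot y}h(y)\,dy$, similarly for measures, and $\|h\|_{(\alpha)}^2=\int(1+|t|)^{2\alpha}|\varphi_h(t)|^2dt$. Fix $2\le p<\infty$, $\alpha>0$, $\beta\ge0$ and $R\ge1$, and let $s=\alpha+\beta$.

**Condition F.** $\|f\|_\infty$, $\|f\|_{(\alpha)}$ and $E|\varepsilon|$ are at most $R$.

**Condition G.** $\|g\|_\infty$, $\|g\|_{(\beta)}$ and $E|U|$ are at most $R$, and $E\delta\ge1/R$.

We call $s>k(1/2-2/p)$ the *regular case*. It includes all $p\le4$.

Throughout, $n$ is large and $L=\log n$. The sign $\lesssim$ hides a constant, $\lessapprox$ hides in addition a power of $L$, and $c,C$ are positive constants. "With high probability" means with probability tending to one. Except in Theorem 3, all of this is uniform over the distributions satisfying the stated conditions.

Let $N=\sum\delta_i$, so that $N\ge n/(2R)$ with high probability. Let $\mathbb G$ and $\mathbb F$ be the empirical distributions of $U_1,\dots,U_n$ and of the $N$ observed errors. Given all $(X_i,\delta_i)$, these errors are a sample from $f$.

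Independent centered random elements of $L_p$ satisfy

$$E\Big\|\sum Z_i\Big\|_p^2\lesssim\sum E\|Z_i\|_p^2,\tag{2.1}$$

and the central limit theorem holds in $L_p$ if $E\|Z\|_p^2<\infty$ (Hoffmann-Jørgensen and Pisier, 1976). For real centered variables, Rosenthal's (1970) inequality states $E|\sum Z_i|^p\lesssim(\sum EZ_i^2)^{p/2}+\sum E|Z_i|^p$. Integrate it and use $\|f*h^2\|_{p/2}\le\|f\|_{p/2}\|h\|_2^2$. Conditionally on all $(X_i,\delta_i)$, this gives

$$\big(E\|(\mathbb F-f)*h\|_p^p\big)^{1/p}\lesssim N^{-1/2}\Big\{\|h\|_2+\|h\|_2^{2/p}\big(N^{-1/2}\|h\|_\infty\big)^{1-2/p}\Big\}.\tag{2.2}$$

We first separate large from small Fourier coefficients. Let $\chi$ be smooth, radial and radially nonincreasing, equal to one for $|t|\le1$ and to zero for $|t|\ge2$. Let $K_T$ have Fourier transform $\chi(t/T)$. Put

$$T_j=2^j(n/L^3)^{1/k},\qquad D_j=K_{T_j}-K_{T_{j-1}},\qquad\lambda=Ln^{-1/2},\qquad S=\{t:|\varphi_{\mathbb G}(t)|\le2\lambda\}.$$

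Let $J\lesssim L$ be the first positive integer with $T_J\ge n^{2/s}$. Define real functions $b_1,\dots,b_J$ and $\hat g$ by

$$\varphi_{b_j}=\varphi_{\mathbb G}\varphi_{D_j}1_S,\qquad\hat g=\mathbb G*K_{T_J}-\sum_{j=1}^Jb_j.$$

We estimate $f*\hat g$ by $\mathbb F*\hat g$. To handle the discarded parts $f*b_j$, set

$$W_j=LT_j^{-s},\qquad\nu=n^{-1/2}T_0^{-\alpha/p}.$$

Let $\mathcal V_j$ consist of the real $v\in L_2$ with $\varphi_v$ supported in $|t|\le2T_j$, $\|\varphi_v\|_1\le W_j$ and $\|v\|_2\le\nu$.

**Lemma 1.** *Assume Conditions F and G. With high probability, $\|\hat g-g\|_2\lesssim1$, $\|\hat g\|_\infty\lesssim n^{1/2}$, and*

$$f*b_j=v_j+\rho_j\quad\text{with } v_j\in\mathcal V_j,\ \|\rho_j\|_p\le\nu,\qquad j=1,\dots,J.$$

*Moreover $\|\hat g-g\|_2=o_p(1)$, uniformly for $g$ in compact subsets of $L_2$.*

Let $\Omega_0=[-n^p,n^p]^k$ and $\Omega=2\Omega_0$. The *levels* for $j$ are those numbers $\eta=2^in^{-1/2}$, $i=0,1,\dots$, that do not exceed $W_j$.

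**Lemma 2.** *For each $j$ and each level $\eta$ there is a nonrandom family $\mathcal B_{j\eta}$ of at most $\exp(CL^2W_j^2/\eta^2)$ Borel subsets of $\Omega$ with the following property. For every $h\in\mathcal V_j-\mathcal V_j$, some $B\in\mathcal B_{j\eta}$ satisfies*

$$\Omega\cap\{h>\eta\}\subset B\subset\{h>\eta/4\}.$$

Given $j$ and $\eta$, divide the observed errors into $m=\lceil L^3W_j^2/\eta^2\rceil$ groups of size $\lfloor N/m\rfloor$. This is possible because $m\le L^3W_1^2n+1=o(n)$. For $B\in\mathcal B_{j\eta}$, average $\int_Bb_j(y-\varepsilon_i)\,dy$ within each group, and let $\mu_B$ be the median of these averages. With $|B|$ the volume of $B$, put

$$\mathrm{tol}(B)=\frac{L^3W_j}{n\eta}|B|^{1/2}+\nu|B|^{1-1/p}.$$

Let $\hat v_j$ be the first element $v$ of a fixed $L_2$-dense sequence in $\mathcal V_j$ such that

$$\Big|\int_Bv-\mu_B\Big|\le2\,\mathrm{tol}(B)\quad\text{for all levels }\eta\text{ and all }B\in\mathcal B_{j\eta}.\tag{2.3}$$

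If there is none, let $\hat v_j=0$.

**Lemma 3.** *Assume Conditions F and G. With high probability, $\sum_j\|(\hat v_j-f*b_j)1_{\Omega_0}\|_p$ is $\lesssim n^{-1/2-c}$ in the regular case and $\lessapprox n^{-\kappa}$ otherwise.*

Our estimator is

$$\hat q=1_{\Omega_0}\Big(\mathbb F*\hat g+\sum_{j=1}^J\hat v_j\Big).\tag{2.4}$$

We set it to zero if $N$ is too small for the construction. Its linear terms are

$$A_1(y)=\frac1N\sum_{i=1}^n\delta_i\{g(y-\varepsilon_i)-q(y)\},\qquad A_2(y)=\frac1n\sum_{i=1}^n\{f(y-U_i)-q(y)\}.$$

**Theorem 1.** *Let the regression function be known and assume Conditions F and G. In the regular case, $\|\hat q-q\|_p=O_p(n^{-1/2})$ uniformly, and*

$$\|\hat q-q-A_1-A_2\|_p=o_p(n^{-1/2})$$

*uniformly for $g$ in compact subsets of $L_2$. For each fixed distribution, $n^{1/2}(\hat q-q)$ then converges in distribution in $L_p(\mathbb R^k)$ to a centered Gaussian element. Outside the regular case, $\|\hat q-q\|_p\lessapprox n^{-\kappa}$ with high probability.*

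*Proof.* On $\Omega_0$, the difference $\hat q-q-A_1-A_2$ equals

$$(\mathbb F-f)*(\hat g-g)+(f*K_{T_J}-f)*(\mathbb G-g)+(q*K_{T_J}-q)+\sum_j(\hat v_j-f*b_j).$$

By (2.2) and Lemma 1, the first term is $O_p(n^{-1/2})$ uniformly, and $o_p(n^{-1/2})$ for $g$ in compact sets. Interpolation between $L_2$ and $L_\infty$ gives $\|f*K_{T_J}-f\|_p\lesssim T_J^{-2\alpha/p}$, so the second term is $o_p(n^{-1/2})$ by (2.1). The Cauchy–Schwarz inequality gives

$$\int_{|t|\ge T}|\varphi_f\varphi_g|\le R^2T^{-s}.\tag{2.5}$$

Hence the third term is $O(n^{-2})$ in $L_\infty$. It is bounded in $L_1$, and therefore $O(n^{-1})$ in $L_p$. Lemma 3 bounds the last term.

Off $\Omega_0$, use $q+A_1+A_2=\mathbb F*g+f*\mathbb G-q$. The three functions on the right take values in $[0,R]$ and have mean $q$. So the integrals of their $p$-th powers over $\Omega_0^c$ have mean at most $R^{p-1}P(Y\notin\Omega_0)\lesssim n^{-p}$.

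Finally, apply (2.1) and the central limit theorem to $A_1+A_2$, using $N/n\to E\delta$. □

The proof does not use $E\varepsilon=0$. The theorem therefore applies to any two independent samples whose densities obey the bounds in Conditions F and G.

## 3. Unknown regression parameter

In this section $\beta=0$, so $s=\alpha$, and $\vartheta$ lies in a known bounded set $\Theta$. Write $E_1$ for expectation given $\delta=1$.

**Condition R.** For $\sigma,\tau\in\Theta$ we have $\sup_x|r_\tau(x)-r_\sigma(x)|\le R|\tau-\sigma|$, and $r_\tau(X)$ has a density $g_\tau\le R$.

**Condition C.** There is an integer $d$ such that, for $\sigma\ne\tau$ in $\Theta$, $r_\tau-r_\sigma=a+\Lambda V$. Here the vector $a$, the $k\times d$ matrix $\Lambda$ and the $[-1,1]^d$-valued function $V$ are known and may depend on $(\sigma,\tau)$. The function $\psi(u)=E_1e^{iu\cdot V(X)}$ satisfies

$$1-|\psi(u)|^2\ge\min(1,|u|^2)/R.$$

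This Cramér condition holds, for some $R$, if the laws of $V(X)$ given $\delta=1$ have uniformly integrable densities. Indeed, $1-|\psi(u)|=E_1\{1-\cos(u\cdot V-\theta)\}$ for some $\theta$. The integrand exceeds $c\min(1,|u|^2)$ outside a subset of the cube whose volume tends to zero with $c$, uniformly in $u\ne0$ and $\theta$. So Condition C covers multivariate linear regression with a bounded, compactly supported covariate density. It also covers $e^{\vartheta x}$ with such a scalar covariate and $\Theta$ compact in $(0,\infty)$. There the difference quotients lie in a compact subset of $C^1$ whose members have at most one critical point.

For a bounded function $w$ define the measures

$$F_\sigma^w=E_1[w(X)1\{Y-r_\sigma(X)\in\cdot\}],\qquad G_\sigma^w=E[w(X)1\{r_\sigma(X)\in\cdot\}],$$

omitting $w$ if $w=1$. Let $H_{\sigma\tau}$ be the law of $r_\sigma(X)-r_\tau(X)$ given $\delta=1$. For $\sigma\ne\tau$, let $\Delta(\sigma,\tau)$ be the largest $L_p$ norm among the functions

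$$(F_\tau-F_\sigma*H_{\sigma\tau})*G_{\tau'},\qquad\tau'\in\{\sigma,\tau\},\tag{3.1}$$

$$\{F_\sigma^{V_l}-(E_1V_l)F_\sigma\}*G_\sigma^{V^\gamma},\qquad1\le l\le d,\ |\gamma|\le L,\tag{3.2}$$

where $\gamma$ is a multi-index. Since $\varepsilon$ is independent of $(X,\delta)$, we have $\Delta(\vartheta,\tau)=0$ for all $\tau\ne\vartheta$.

**Lemma 4.** *Assume Conditions F, G, R and C. Each of the functions (3.1), (3.2) and $F_\sigma*G_\sigma$ has a randomized estimator whose $L_p$ error is $\lessapprox n^{-\kappa}$ with probability at least $1-e^{-cL^2}$.*

**Lemma 5.** *Under the same conditions, every $\sigma\ne\vartheta$ in $\Theta$ satisfies*

$$\|F_\sigma*G_\sigma-q\|_p\lesssim L^2\Delta(\sigma,\vartheta)+n^{-1}.$$

Let $\Theta_n\subset\Theta$ be an $n^{-C}$-net of polynomial size, with $C$ large. Choose $\hat\sigma\in\Theta_n$ to minimize $\max_{\tau\in\Theta_n\setminus\{\sigma\}}\hat\Delta(\sigma,\tau)$, where $\hat\Delta$ uses the estimators of Lemma 4. Let $\check q$ be the estimator of $F_\sigma*G_\sigma$ at $\sigma=\hat\sigma$.

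**Theorem 2.** *Assume Conditions F, G, R and C with $\beta=0$. Then $\|\check q-q\|_p\lessapprox n^{-\kappa}$ with high probability.*

*Proof.* Condition F gives $\|f(\cdot-z)-f\|_2\lesssim|z|^{\min(\alpha,1)}$. Since $f$ and its first moment are bounded, the $L_1$ and $L_p$ norms of this difference are $\lesssim|z|^c$. Move $\vartheta$ to the nearest point of $\Theta_n$, keeping $f$ and the law of $(X,\delta)$ fixed. For large $C$ this changes the law of the sample by $o(1)$ in total variation, and $q$ by $O(n^{-1})$ in $L_p$. So we may assume $\vartheta\in\Theta_n$.

With high probability, the polynomially many bounds from Lemma 4 hold simultaneously. The population criterion vanishes at $\vartheta$. Hence either $\hat\sigma=\vartheta$ or $\Delta(\hat\sigma,\vartheta)\lessapprox n^{-\kappa}$. Now apply Lemma 5. □

## 4. Efficiency and main result

With finite Fisher information we can remove the logarithms and attain the information bound.

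**Condition E.** The errors have a finite covariance matrix $\Sigma$ and finite Fisher information, that is, $\sqrt f$ has a weak gradient in $L_2$. For $\tau$ in a neighborhood of $\vartheta$, the Jacobian $\dot r_\tau(x)$ exists and is bounded and Lipschitz in $\tau$, uniformly in $x$. In this neighborhood the densities $g_\tau$ satisfy Condition G, and $\|g_\tau-g\|_2\to0$ as $\tau\to\vartheta$.

Put $\ell=-\nabla f/f$, $\varrho=E_1\dot r_\vartheta(X)$ and

$$\zeta=\{\dot r_\vartheta(X)-\varrho\}^\top\ell(\varepsilon)+\varrho^\top\Sigma^{-1}\varepsilon,\qquad I=E(\delta\zeta\zeta^\top),$$

$$\dot q(y)=-E[\{\dot r_\vartheta(X)-\varrho\}^\top\nabla f(y-U)],\qquad\bar q(y)=E\{\varepsilon g(y-\varepsilon)\}.$$

Both functions are bounded and integrable, since $\nabla f\in L_1$ and $g$ is bounded.

Let $\hat\vartheta$ be root-$n$ consistent, with residuals $\hat\varepsilon_i$ and residual covariance matrix $\hat\Sigma$. The smoothed functions $\dot q*K_L$ and $\bar q*K_L$ are the means of

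$$-\{\dot r_\vartheta(X)-\varrho\}^\top\nabla K_L(\cdot-U-\varepsilon)\quad\text{and}\quad\varepsilon K_L(\cdot-U-\varepsilon).$$

Let $\dot q_n$ and $\bar q_n$ be the corresponding averages over all pairs $(X_i,\hat\varepsilon_j)$ with $\delta_j=1$, using $\hat\vartheta$ and the empirical version of $\varrho$. Replacing these estimates by $\vartheta$ and $\varrho$ changes the averages by $O_p(L^Cn^{-1/2})$ in $L_p$. Two applications of (2.1), the first one conditional, bound their distance from the smoothed functions by the same order. Hence $\dot q_n$ and $\bar q_n$ are consistent in $L_p$.

Let $\bar\vartheta$ be $\hat\vartheta$ rounded to a lattice of mesh $n^{-1/2}$. Write $\hat q_\tau$ for (2.4) computed as if $\vartheta=\tau$, and set

$$\hat q_*=\hat q_{\bar\vartheta}+\dot q_n^\top(\hat\vartheta-\bar\vartheta)-\bar q_n^\top\hat\Sigma^{-1}\frac1N\sum_{i=1}^n\delta_i\hat\varepsilon_i.$$

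**Theorem 3.** *Consider the regular case and assume Conditions F, G and E. Let $I$ be invertible, and let $\hat\vartheta$ be asymptotically linear with influence function $I^{-1}\delta\zeta$. Then $\hat q_*$ is asymptotically linear in $L_p$, with influence function*

$$\Gamma_y=f(y-U)-q(y)+\frac{\delta}{E\delta}\{g(y-\varepsilon)-q(y)-\bar q(y)^\top\Sigma^{-1}\varepsilon\}+\{\dot q(y)+\varrho^\top\Sigma^{-1}\bar q(y)\}^\top I^{-1}\delta\zeta.$$

*It is asymptotically Gaussian in $L_p$, and efficient in the model where $\vartheta$, $f$ and the law of $(X,\delta)$ are unknown.*

A bounded density with finite Fisher information has $\nabla f\in L_2$. For $p\le4$ we can therefore take $\alpha=1$ and $\beta=0$ in every dimension. For $k=1$, $\Gamma_y$ is the canonical gradient found by Müller (2012).

*Proof.* Let $\tau=\tau_n=\vartheta+O(n^{-1/2})$ be nonrandom, and write $\mathbb F_\tau,\mathbb G_\tau$ for the empirical distributions computed with $\tau$. The densities $g_{\tau_n}$ and $g$ form a compact subset of $L_2$. If the true parameter is $\tau_n$, then Theorem 1 and (2.1) give, in $L_p$,

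$$\hat q_\tau=f*\mathbb G_\tau+(\mathbb F_\tau-f)*g+o_p(n^{-1/2}).$$

Finite Fisher information implies local asymptotic normality and hence contiguity, so this also holds under $\vartheta$. Continuity of translation in $L_p$ and (2.1) then yield

$$\hat q_\tau=A_1+A_2+f*g_\tau+(F_\tau-f)*g+o_p(n^{-1/2}).$$

The derivative of $\tau\mapsto f*g_\tau$ is $-E\{\nabla f(\cdot-r_\tau(X))^\top\dot r_\tau(X)\}$. It is bounded in $L_\infty$ and continuous in $L_1$, hence continuous in $L_p$. Also $(F_\tau-f)*g=E_1q\{\cdot+r_\tau(X)-r_\vartheta(X)\}-q$ has derivative $\nabla q^\top\varrho$ at $\vartheta$. Thus

$$\hat q_\tau=q+A_1+A_2+\dot q^\top(\tau-\vartheta)+o_p(n^{-1/2}).$$

With probability arbitrarily close to one, $\bar\vartheta$ takes one of boundedly many such values. So the expansion holds at $\bar\vartheta$; this is Le Cam's discretization argument. Insert

$$N^{-1}\sum\delta_i\hat\varepsilon_i=N^{-1}\sum\delta_i\varepsilon_i-\varrho(\hat\vartheta-\vartheta)+o_p(n^{-1/2})$$

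to obtain the influence function $\Gamma$. The central limit theorem in $L_p$ applies to it.

For efficiency we follow Müller's calculation. Scores for the missingness mechanism are orthogonal to $\Gamma$ and do not change $q$. The other scores are $u(X)+\delta\{v(\varepsilon)+\zeta^\top t\}$, with $Eu=0$ and $v$ orthogonal to $1$ and $\varepsilon$. The three components are mutually orthogonal. The derivative of $q(y)$ along such a score is

$$E\{f(y-U)u(X)\}+E\{g(y-\varepsilon)v(\varepsilon)\}+\{\dot q(y)+\varrho^\top\Sigma^{-1}\bar q(y)\}^\top t.$$

This is the inner product of the score with $\Gamma_y$, which is itself a score. So $\int w(y)\Gamma_y\,dy$ is the canonical gradient of $\int wq$ for every $w$ in the dual of $L_p$. □

We turn to lower bounds. They hold with complete data and for randomized estimators.

**Lemma 6.** *Let $R$ be large and $\delta\equiv1$. Suprema are over the distributions satisfying Conditions F and G.*

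*(a) Let $r(x)=x$ on $[-3,3]^k$. Every estimator $\tilde q$ satisfies $\sup P(\|\tilde q-q\|_p\ge cn^{-\kappa})\ge c$.*

*(b) Let $k=1$, $\alpha<1$, $\beta=0$, and $r_\vartheta(x)=\vartheta x$ on $[-3,3]$ with $\vartheta\in[1,2]$ unknown. Then (a) holds with $(L/n)^{1/2}$ in place of $n^{-\kappa}$, also when Conditions R and C are imposed.*

*(c) Let $r(x)=x$ on $\mathbb R^k$. Every nonrandom $h_n\in L_2$ satisfies $\sup E\|\mathbb F*\mathbb G*h_n-q\|_2^2\gtrsim n^{-4s/(2s+k)}$.*

Theorems 1 and 2 and Lemma 6 together give the main result. Rates are understood in probability.

**Theorem 4.** *Let $k\ge1$, $2\le p<\infty$, $\alpha>0$, $\beta\ge0$ and $s=\alpha+\beta$. Let $R$ be large and $\kappa$ as in (1.1).*

*(i) Over the models with known regression function that satisfy Conditions F and G, the minimax rate for $q$ in $L_p$ is exactly $n^{-1/2}$ if $s>k(1/2-2/p)$. Otherwise it is $n^{-\kappa}$ up to a power of $\log n$. In particular, the parametric rate is attainable for all $s>0$ if and only if $p\le4$.*

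*(ii) Let $\beta=0$ and $\vartheta$ be unknown, and add Conditions R and C. Then $n^{-\kappa}$ is attainable up to a power of $\log n$. The exponent is optimal in the linear model $Y=\vartheta X+\varepsilon$ on $[-3,3]^k$ with $\vartheta$ near the identity matrix. In the model of Lemma 6(b), the exact rate $n^{-1/2}$ is unattainable for every $p$.*

## 5. Discussion

As an illustration take $k=10$, $\alpha=2$ and $\beta=0$. By Lemma 6(c), no convolution estimator with a nonrandom kernel has maximal root mean integrated squared error of smaller order than $n^{-2/7}$. Our estimators attain $n^{-1/2}$ for $2\le p<20/3$, and no estimator does so uniformly for $p>20/3$.

Part (ii) of Theorem 4 shows that an unknown finite-dimensional parameter can change the rate. With rough errors, an oscillation of $f$ may resonate with one of $g$ at a frequency that the data cannot locate. Under Conditions R and C the cost is at most logarithmic.

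The results have limitations. The estimators depend on $\alpha$, $\beta$ and $p$, although for $p\le4$ any positive lower bound on $\alpha$ will do. The search in (2.3) is not computationally practical. We have not determined the exact powers of the logarithm, in particular at $s=k(1/2-2/p)$. Finally, boundedness of $g$ excludes the irregular regression functions discussed in Section 5 of Müller (2012).

## 6. Proofs

### Proof of Lemma 1

With high probability, $\varphi_{\mathbb G}-\varphi_g$ has Lipschitz constant at most $n^{-1}\sum|U_i|+E|U|\le n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ then shows that, with high probability,

$$\sup_{|t|\le2T_J}|\varphi_{\mathbb G}(t)-\varphi_g(t)|\le\lambda.$$

We work on this event. For $|t|\le2T_J$ we have $|\varphi_g|\le3\lambda$ on $S$ and $|\varphi_g|\ge\lambda$ off $S$. Therefore

$$|\varphi_g-\varphi_{\mathbb G}1_{S^c}|\le\min(3\lambda,|\varphi_g|).\tag{6.1}$$

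The transform of $\hat g$ is $\varphi_{\mathbb G}\chi(t/T_0)$ on $S$ and $\varphi_{\mathbb G}\chi(t/T_J)$ off $S$. Hence

$$|\varphi_{\hat g}-\varphi_g|\le4\lambda1\{|t|\le2T_0\}+\min(3\lambda,|\varphi_g|)+2|\varphi_g|1\{|t|>T_J\}.$$

Since $\lambda^2T_0^k=1/L$, the $L_2$ norm of the right side is bounded and tends to zero. It is uniformly Lipschitz in $g\in L_2$, so the convergence is uniform on compact sets. Off $S$ we have $|\varphi_{\hat g}|\le2|\varphi_g|^2/\lambda$, and thus

$$\|\hat g\|_\infty\lesssim T_0^{k/2}\|\hat g\|_2+\|g\|_2^2/\lambda\lesssim n^{1/2}.$$

Put $\rho_j=f*D_j*(\mathbb G-g)$. Interpolation gives $\|f*D_j\|_p\lesssim T_j^{-2\alpha/p}$. By (2.1), $P(\|\rho_j\|_p>\nu)\lesssim T_0^{-2\alpha/p}$, and the sum over $j\le J$ tends to zero. The function $v_j=f*b_j-\rho_j$ has transform $\varphi_f\varphi_{D_j}(\varphi_g-\varphi_{\mathbb G}1_{S^c})$, supported in $T_j/2\le|t|\le2T_j$. By (6.1) and (2.5), $\|\varphi_{v_j}\|_1\lesssim T_j^{-s}$ and $\|v_j\|_2\lesssim\lambda T_j^{-\alpha}=o(\nu)$. So $v_j\in\mathcal V_j$. □

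### Proof of Lemma 2

Drop the index $j$. By Fourier inversion, $h(y)=wE\cos(\xi\cdot y+\theta)$ for a number $0\le w\le W$ and a random pair $(\xi,\theta)$ with $|\xi|\le2T$ and $0\le\theta\le2\pi$. Let $\tilde h$ be $w$ times the average of $M=\lceil CLW^2/\eta^2\rceil$ independent copies of this cosine.

At a fixed $y$, Hoeffding's inequality bounds $P(|\tilde h(y)-h(y)|>\eta/8)$ by $2\exp\{-M\eta^2/(128W^2)\}$. The diameter of $\Omega$, $1/\eta$ and the Lipschitz constants of $h$ and $\tilde h$ are polynomially bounded in $n$. A union bound over a grid of polynomial size therefore gives, for large $C$, a realization with $\sup_\Omega|\tilde h-h|\le\eta/6$.

Round $w$, the frequencies and the phases to grids of polynomial size, keeping the error below $\eta/4$. At most $\exp(CML)$ functions $\tilde h$ result. The sets $\Omega\cap\{\tilde h>\eta/2\}$ have the required property. □

### Proof of Lemma 3

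Condition on all $(X_i,\delta_i)$, and assume $N\ge n/(2R)$ and the bounds of Lemma 1, which depend only on these variables. By construction $|\varphi_{b_j}|\le2\lambda$. Plancherel's identity gives

$$E\Big\{\int_Bb_j(y-\varepsilon)\,dy\Big\}^2\le R\int\Big\{\int_Bb_j(y-z)\,dy\Big\}^2dz\le4R\lambda^2|B|.$$

By Chebyshev's inequality, each group average is, with probability at least $3/4$, within

$$C\lambda(m|B|/n)^{1/2}\lesssim L^{5/2}W_j|B|^{1/2}/(n\eta)$$

of $\int_Bf*b_j$. By Hoeffding's inequality, the median has the same accuracy with probability at least $1-e^{-m/8}$. Since $m\ge L^3W_j^2/\eta^2\ge L^3$, Lemma 2 permits a union bound over $j$, $\eta$ and $B$. Hölder's inequality gives $|\int_B\rho_j|\le\nu|B|^{1-1/p}$. So, with high probability, $|\int_Bv_j-\mu_B|\le\mathrm{tol}(B)$ throughout. Then (2.3) has a solution in the dense sequence, and $h=\hat v_j-v_j$ satisfies $|\int_Bh|\le3\,\mathrm{tol}(B)$.

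Drop the index $j$. For a level $\eta$, let $B$ be the set that Lemma 2 assigns to $h$ or to $-h$. Then $\eta|B|/4\le3\,\mathrm{tol}(B)$, which implies

$$\eta^4|B|\lesssim L^6W^2/n^2\qquad\text{or}\qquad\eta^p|B|\lesssim\nu^p.\tag{6.2}$$

Since $|h|\le W$, the set $\Omega$ is the union of $\Omega\cap\{|h|\le n^{-1/2}\}$ and $O(L)$ layers $\Omega\cap\{\eta<\pm h\le2\eta\}$. Each layer lies in its set $B$. Write $h1_\Omega=h_1+h_2$, where $h_1$ collects the layers satisfying the first alternative in (6.2). Using $\|h\|_2\le2\nu$ for the part below $n^{-1/2}$, we get

$$\|h_1\|_4\lessapprox(W/n)^{1/2},\qquad\|h_2\|_p\lesssim L\nu+n^{-1/2+1/p}\nu^{2/p}\lesssim n^{-1/2-c}.$$

Let $p\le4$. Wherever $h_1\ne0$ we have $|h_1|>n^{-1/2}$. Therefore

$$\|h_1\|_p^p\le n^{(4-p)/2}\|h_1\|_4^4\lessapprox n^{-p/2}W^2,$$

and so $\|h_1\|_p\lesssim n^{-1/2-c}$.

Let $p>4$. We have $h=h*K_{2T}$. On $\Omega_0$, the function $(h1_{\Omega^c})*K_{2T}$ is smaller than any power of $n$, because $K_1$ decreases rapidly. Also $\|h_2*K_{2T}\|_p\lesssim\|h_2\|_p$. Young's inequality and $|h_1|\le W$ give

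$$\begin{aligned}\|h_1*K_{2T}\|_p&\lesssim\min\{T^{k(1/4-1/p)}\|h_1\|_4,\ W^{1-4/p}\|h_1\|_4^{4/p}\}\\&\lessapprox\min\{n^{-1/2}T^{k(1/4-1/p)-s/2},\ n^{-2/p}T^{-s(1-2/p)}\}.\end{aligned}$$

In the regular case the first exponent of $T$ is negative, and $T\ge T_0$ gives the bound $n^{-1/2-c}$. Otherwise the first expression is nondecreasing in $T$ and the second is decreasing, and both equal $n^{-\kappa}$ at $T=n^{2/(2s+k)}$.

Add $\|\rho_j\|_p\le\nu$ and sum over $j\le J\lesssim L$. □

### Proof of Lemma 4

Write a weight $|w|\le1$ as $3w_0-2$ with $1/3\le w_0\le1$. By bilinearity it suffices to treat weights in $[1/3,1]$. Retaining an observation with probability $w_0(X)$ produces samples from the normalized versions of $F_\sigma^{w_0}$ and $G_\sigma^{w_0}$. Adding $Y-r_\sigma(X)$ from one complete case to $r_\sigma(X)-r_\tau(X)$ from another produces a sample from $F_\sigma*H_{\sigma\tau}$.

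The normalized $F_\sigma^{w_0}$ and $F_\sigma*H_{\sigma\tau}$ are convolutions of $f$ with probability measures of bounded support. They satisfy Condition F with a larger $R$. The normalized $G_\sigma^{w_0}$ has density at most $3g_\sigma$, so it satisfies Condition G with $\beta=0$ and a larger $R$. The normalizing constants and $E_1V_l$ are estimated by sample means.

Split the data into $\lceil L^2\rceil$ parts. In each part, draw the required samples from disjoint observations and apply Theorem 1. This gives independent estimators, each within some distance $\rho\lessapprox n^{-\kappa}$ of the target with probability at least $0.9$. With probability at least $1-e^{-cL^2}$, more than half of them are that close. Choose the estimator that is the center of the smallest $L_p$ ball containing more than half of them. The radius is at most $2\rho$, so the error is at most $3\rho$. □

### Proof of Lemma 5

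Write $r_\vartheta-r_\sigma=a+\Lambda V$ and $u=\Lambda^\top t$, and put $z(u)=E_1\{(V-E_1V)e^{iu\cdot V}\}$. For $\tau=\vartheta$, the transforms of (3.1) and (3.2) are

$$\{1-|\psi(u)|^2\}\varphi_f(t)\varphi_{g_{\tau'}}(t)\quad\text{and}\quad z_l(u)e^{it\cdot a}\varphi_f(t)E\{V^\gamma e^{it\cdot r_\sigma(X)}\}.\tag{6.3}$$

The transform of $q-F_\sigma*G_\sigma$ is

$$\varphi_f\varphi_{g_\vartheta}-e^{it\cdot a}\psi(u)\varphi_f\varphi_{g_\sigma}=e^{it\cdot a}\varphi_f(t)E[\{e^{iu\cdot V}-\psi(u)\}e^{it\cdot r_\sigma(X)}].\tag{6.4}$$

Suppose $m$ is the transform of a finite complex measure on $\mathbb R^d$. Multiplying a Fourier transform by $m(\Lambda^\top t)$ amounts to convolution with the image of that measure under $\Lambda$. The norm of this operator on $L_p$ is at most the total variation of the measure, whatever $\Lambda$ is.

Let $\chi_0$ be a smooth function from $\mathbb R^d$ to $[0,1]$, equal to one for $|u|\le u_0$ and to zero for $|u|\ge2u_0$. The small constant $u_0$ is chosen below. We multiply (6.4) by $\chi_0(u)$ and by $1-\chi_0(u)$, and bound the two parts.

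*Small $u$.* Write $z(u)=Z(u)u$ with $Z(u)=\int_0^1z'(\theta u)\,d\theta$. Then $Z(0)$ is $i$ times the covariance matrix of $V$ given $\delta=1$. By Condition C, the eigenvalues of this covariance matrix are at least $1/R$. As $V$ is bounded, so is each derivative of $Z$. For small $u_0$, therefore, $Z^{-1}$ exists on $|u|\le2u_0$ and has bounded derivatives there.

Expand $e^{iu\cdot V}-\psi(u)=\sum_\gamma c_\gamma(u)V^\gamma$, with $c_0=1-\psi$ and $c_\gamma(u)=(iu)^\gamma/\gamma!$ for $\gamma\ne0$. All $c_\gamma$ vanish at zero, so

$$\chi_0c_\gamma=m_\gamma^\top z,\qquad m_\gamma(u)^\top=\chi_0(u)\int_0^1\nabla c_\gamma(\theta u)^\top d\theta\ Z(u)^{-1}.$$

The components of $m_\gamma$ are supported in a fixed ball, and their derivatives up to order $d+1$ are $\lesssim C^{|\gamma|}/\gamma!$. They are thus transforms of measures with total variation $\lesssim C^{|\gamma|}/\gamma!$. The functions (3.2) have $L_p$ norm at most $2\|f\|_p$ for every $\gamma$. By (6.3), this part of (6.4) corresponds to a function with $L_p$ norm

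$$\lesssim\Delta(\sigma,\vartheta)\sum_{|\gamma|\le L}\frac{C^{|\gamma|}}{\gamma!}+\sum_{|\gamma|>L}\frac{C^{|\gamma|}}{\gamma!}\lesssim\Delta(\sigma,\vartheta)+n^{-1}.$$

*Large $u$.* By the left side of (6.4), it suffices to treat $\{1-\chi_0(u)\}\varphi_f\varphi_{g_{\tau'}}$ for $\tau'\in\{\sigma,\vartheta\}$. With $M=\lceil L^2\rceil$, insert

$$1=(1-|\psi|^2)\sum_{j=0}^{M-1}|\psi|^{2j}+|\psi|^{2M}.$$

Each $|\psi|^{2j}$ is a characteristic function. By (6.3), the sum contributes $\lesssim M\Delta(\sigma,\vartheta)$. Condition C gives $|\psi|^{2M}\le n^{-1}$ for $|u|\ge u_0$. Since $\varphi_f\varphi_{g_{\tau'}}$ is bounded in $L_1$ and $L_\infty$, the Hausdorff–Young inequality shows that the last term contributes $O(n^{-1})$. □

### Proof of Lemma 6

Let $f_0$ be a smooth even density, supported in $[-3,3]^k$ and equal to a positive constant on $[-2,2]^k$. Let $\Psi\ne0$ be smooth and supported in $(0,1)^k$, with $|\Psi|\le1$, $\int\Psi=0$ and $\int x\Psi(x)\,dx=0$. Let $\phi$ be the standard normal density.

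*(a)* Take $g=f_0$ and compare the error densities $f_0$ and $f_0+cn^{-1/2}\Psi$. Their squared Hellinger distance is $O(c^2/n)$, and $\Psi*f_0\ne0$. This gives the lower bound $n^{-1/2}$.

Now let $\kappa<1/2$ and $T=\lceil n^{2/(2s+k)}\rceil$. Then $s<k/2$, so $T^k\ge n$. For signs $\omega_z$ indexed by $z\in\{0,\dots,T-1\}^k$, set

$$P_\omega(x)=\sum_z\omega_z\Psi(Tx-z),\qquad f_\omega=f_0+a_1P_\omega,\qquad g_\omega^\pm(x)=f_0(x)\pm a_2P_\omega(-x),$$

where $a_1=c_1T^{-\alpha}$, $a_2=c_1T^{-\beta}$ and $c_1$ is small. We have $\|P_\omega\|_{(\gamma)}\lesssim T^\gamma$ for integers $\gamma\ge0$, and hence for all $\gamma\ge0$ by interpolation. So Conditions F and G hold, and the errors are centered.

For $|y|\le1$ the linear terms in the convolution vanish, and

$$f_\omega*g_\omega^\pm(y)=f_0*f_0(y)\pm a_1a_2\int P_\omega(x)P_\omega(x-y)\,dx.$$

The integral equals $\|\Psi\|_2^2$ at $y=0$ and has Lipschitz constant $O(T)$. It exceeds $\|\Psi\|_2^2/2$ for $|y|\le c/T$, whatever $\omega$ is. The response densities in the plus and minus families are therefore separated in $L_p$ by a multiple of $T^{-s-k/p}\asymp n^{-\kappa}$.

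It remains to show that the two families cannot be told apart. Choose the signs independently and uniformly, and give the samples of errors and covariates independent Poisson sizes with mean $2n$. Both sizes exceed $n$ with probability tending to one, so it suffices to treat this experiment. It is a product over $z$. The factor $z$ consists of the errors in the cell $(z+[0,1)^k)/T$ and the covariates in the reflected cell.

Relative to $f=g=f_0$, the likelihood ratios of the two parts of a factor have the form $Q_1+\omega_zO_1$ and $Q_2\pm\omega_zO_2$, where $Q_i$ and $O_i$ do not depend on $\omega_z$. If part $i$ contains $n_i$ points, then $Q_i\ge2^{-n_i}$ and $|O_i|\lesssim a_in_i2^{n_i}$. Under the reference law the parts are independent, and $n_i$ is Poisson with mean $O(n/T^k)=O(1)$. Averaging over $\omega_z$ gives the likelihood ratios $Q_1Q_2\pm O_1O_2$. Their squared Hellinger distance is at most

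$$2E(O_1^2/Q_1)\,E(O_2^2/Q_2)\lesssim a_1^2a_2^2n^2T^{-2k}.$$

The sum over the $T^k$ factors is $\lesssim c_1^4n^2T^{-2s-k}\le c_1^4$. For small $c_1$ the two mixtures have total variation distance below $1/2$. This proves (a).

*(b)* Choose $c_2\in(0,1/4)$ with $\alpha(1/2+2c_2)<1/2$. Put $T=n^{1/2+2c_2}$ and $a=c_3(L/n)^{1/2}$. Let $X$ have density proportional to $f_0(x)(1+\cos Tx)$. For $1\le j\le n^{c_2}$ take

$$t_j=T-jL,\qquad\vartheta_j=T/t_j,\qquad f_j(x)\propto\phi(x)(1+a\cos t_jx).$$

All conditions hold, since $aT^\alpha\to0$ and the covariate density is bounded.

Let $q_j$ be the response density. On a neighborhood of $t_j$ of fixed small radius, $\varphi_{q_j}\gtrsim a$, while $\varphi_{q_l}=o(a)$ for $l\ne j$. Integrating against $e^{it_jy}K_c(y)$ with $c$ small shows $\|q_j-q_l\|_p\gtrsim a$.

The Kullback–Leibler divergence of one observation from the model with $\vartheta=1$ and $f=\phi$ is $\lesssim a^2+(\vartheta_j-1)^2\lesssim a^2$. For small $c_3$, the divergence of the sample is a small fraction of $\log n^{c_2}$. Fano's inequality gives (b).

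*(c)* At frequency $t$, the mean squared error is at least

$$|1-\varphi_{h_n}|^2|\varphi_q|^2+n^{-2}|\varphi_{h_n}|^2(1-|\varphi_f|^2)(1-|\varphi_g|^2).$$

With $T=\lceil n^{2/(2s+k)}\rceil$, divide $[T,2T]^k$ into unit cubes. If $|\varphi_{h_n}|\ge1/2$ on at least half of every cube, then $f=g=\phi$ gives risk $\gtrsim T^k/n^2$. Otherwise $|1-\varphi_{h_n}|\ge1/2$ on at least half of some cube, with center $t_0$ say. Take

$$f(x)\propto\phi(x)\{1+T^{-\alpha}\cos(t_0\cdot x)\},\qquad g(x)\propto\phi(x)\{1+T^{-\beta}\cos(t_0\cdot x)\}.$$

These densities satisfy Conditions F and G, and $\varphi_q\gtrsim T^{-s}$ on that cube. The risk is then $\gtrsim T^{-2s}$. Both bounds have order $n^{-4s/(2s+k)}$. □

## References

[1] Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 930-945.

[2] Birgé, L. and Massart, P., 1995. Estimation of integral functionals of a density. *Ann. Statist.*, 23, 11-29.

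[3] Chesneau, C., Comte, F. and Navarro, F., 2013. Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617-636.

[4] Croot, E., Łaba, I. and Sisask, O., 2013. Arithmetic progressions in sumsets and $L^p$-almost-periodicity. *Combin. Probab. Comput.*, 22, 351-365.

[5] Duval, C. and Kappus, J., 2019. Adaptive procedure for Fourier estimators: application to deconvolution and decompounding. *Electron. J. Stat.*, 13, 3424-3452.

[6] Frees, E.W., 1994. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517-525.

[7] Giné, E. and Mason, D.M., 2007. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105-1145.

[8] Hoffmann-Jørgensen, J. and Pisier, G., 1976. The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.*, 4, 587-599.

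[9] Müller, U.U., 2012. Estimating the density of a possibly missing response variable in nonlinear regression. *J. Statist. Plann. Inference*, 142, 1198-1214.

[10] Nemirovsky, A.S. and Yudin, D.B., 1983. *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[11] Nickl, R., 2009. On convergence and convolutions of random signed measures. *J. Theoret. Probab.*, 22, 38-56.

[12] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A., 2009. Semiparametric minimax rates. *Electron. J. Stat.*, 3, 1305-1321.

[13] Rosenthal, H.P., 1970. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.*, 8, 273-303.

[14] Schick, A. and Wefelmeyer, W., 2004. Root n-consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.*, 16, 925-935.

[15] Schick, A. and Wefelmeyer, W., 2007. Root-n consistent density estimators of convolutions in weighted $L_1$-norms. *J. Statist. Plann. Inference*, 137, 1765-1774.

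[16] Schick, A. and Wefelmeyer, W., 2013. Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19, 2250-2276.

[17] Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 768-774.
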